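# The Size of Exact Formulations for the Single-Airport Ground Holding Problem with a Fixed Number of Banks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hoffman and Ball gave a compact formulation of the ground holding problem with banking constraints, but its LP relaxation is not always integral. We determine how large a formulation must be to describe the convex hull of the integer solutions.

Fix the number $B$ of banks and a bound on the bank widths and on the capacities before the last interval. Let the number of flights be proportional to the number $T$ of time intervals. For every instance that meets the standing assumptions of Hoffman and Ball and has at least $3B+1$ flights in each of its disjoint banks, the smallest exact formulation has $\Theta(T^{B+2})$ inequalities, whatever auxiliary variables are used. On these instances, writing one transportation problem for each choice of bank windows is therefore optimal up to a constant factor.

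For fixed $B\ge3$, we also construct instances with wide banks on which every formulation of size $o(T^B)$ has a value gap approaching 100% for some 0/1 cost vector.

## 1. Introduction

When the arrival capacity of an airport falls, incoming flights are held on the ground and assigned later landing times. An airline with a hub at that airport needs certain groups of flights, called *banks*, to land close together. Hoffman and Ball [10] added this requirement to the single-airport ground holding problem and named the result GHB.

There are $F$ flights and time intervals $t=1,\dots,T$, with integer capacities $b_t$. Bank $i\in[B]=\{1,\dots,B\}$ has a flight set $\Phi_i$ and a width $w_i$. A *schedule* is a binary vector $X$ satisfying

$$\sum_t X_{ft}=1\ \text{ for all } f,\qquad \sum_f X_{ft}\le b_t\ \text{ for all } t, \tag{1.1}$$

in which the flights of each $\Phi_i$ land within $w_i$ consecutive intervals. Let $P$ be the convex hull of the schedules.

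The preferred model in [10] is the ghost flight model XGF, which has $O(FT)$ inequalities. Its marker variables locate the bank windows, and fixing them leaves a transportation problem. Its banking constraints induce facets, yet its relaxation had a positive gap in several of the reported experiments. We ask what it would cost to remove the gap by a better choice of variables and constraints.

A *formulation* is a system of linear equations and inequalities, in $X$ and any further variables, whose projection onto $X$ contains $P$. It is *exact* if the projection equals $P$. Its *size* is its number of inequalities. The least size of an exact formulation is the extension complexity $\operatorname{xc}(P)$.

Our main result applies to every instance that meets the assumptions of [10], has bounded widths and bounded capacities before interval $T$, and has disjoint banks of at least $3B+1$ flights. For fixed $B\ge1$ and $F=\Theta(T)$, it states that

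$$\operatorname{xc}(P)=\Theta(T^{B+2}).$$

Within this class, one bank of four flights raises the size from quadratic to cubic, and each further bank costs another factor of $T$.

We know of no earlier lower bound for GHB beyond the quadratic one given by its dimension [10]. For the assignment polytope without banks, the quadratic order is correct; see Fiorini, Kaibel, Pashkovich and Theis [7]. Superpolynomial bounds are known for matching (Rothvoss [16]), exact bipartite matching (Jia, Svensson and Yuan [11]) and makespan scheduling (Tiwary, Verdugo and Wiese [17]). Two results are closer to our question. Gajarský, Hliněný and Tiwary [8] showed that the exponent must grow with the parameter for independent sets of bounded size, without determining that exponent. Conforti, Di Summa and Faenza [5] showed that Balas' formulation of a union of two polytopes uses an optimal order of additional *variables* in the worst case. Our bound concerns inequalities, is tight up to a constant, and holds for each instance in the class.

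We use the rectangle covering method of Yannakakis [19] in its weighted form, as Pelleriti and Pokutta [14] do for spanning trees. Testing nearly disjoint sets against a random coloring goes back to Razborov [15] and Alon and Boppana [1], and was applied to matchings by Cavalar et al. [4]. Random matchings are also tested against colorings of their endpoints in [11] and [16]. The new ingredients are the inequalities of Section 3 and the use of several coordinate systems for one random schedule, arranged so that the resulting bounds multiply.

Section 2 gives the upper bound. Section 3 constructs valid inequalities, and Section 4 derives the lower bound from them. Section 5 treats branching, delay costs and the value gap. Section 6 closes the paper.

## 2. An Exact Model of GHB

**Formulation XWE (the Window Enumeration model)**

For each vector $\tau\in[T]^B$ of window starts, introduce variables $\lambda_\tau\ge0$ and $X^\tau_{ft}\ge0$. Set $X^\tau_{ft}=0$ if $f\in\Phi_i$ and $t\notin[\tau_i,\tau_i+w_i-1]$. Impose

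$$\sum_t X^\tau_{ft}=\lambda_\tau,\qquad \sum_f X^\tau_{ft}\le b_t\lambda_\tau,\qquad \sum_\tau\lambda_\tau=1,\qquad X=\sum_\tau X^\tau .$$

This is the disjunctive construction of Balas [2], applied to the marker variables of [10].

**Theorem 1:** XWE is exact. Hence $\operatorname{xc}(P)\le(FT+T+1)T^B$.

**Proof:** Every schedule is obtained by taking one $\lambda_\tau$ equal to one. Conversely, $X^\tau=0$ when $\lambda_\tau=0$. When $\lambda_\tau>0$, the vector $X^\tau/\lambda_\tau$ lies in a transportation polytope whose vertices are schedules. •

## 3. A Family of Valid Inequalities

Fix integers $B,L\ge1$. We make four assumptions. The first two are taken from Section 4 of [10], with the condition $b_t\ge2$ weakened.

**Assumption 1.** Every flight may use every interval, and $b_T=F$.

**Assumption 2.** Each $b_t\ge1$, and any $w_i$ consecutive intervals have total capacity at least $|\Phi_i|$.

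**Assumption 3.** Each $w_i\le L$, and $b_t\le L$ for $t<T$.

**Assumption 4.** The banks are disjoint, and each has at least $k=3B+1$ flights.

Let $J$ be a set of $k$ indices. It consists of $m=B+2$ *ring indices* $1,\dots,m$, read modulo $m$, and $2B-1$ *guard indices*. Put

$$\Lambda=2BL+(B+1)k+BL^2,\qquad n=\left\lfloor\frac{\min(F,T)-1}{L\Lambda}\right\rfloor,$$

and suppose that $n\ge1$.

### 3.1 A layout of the time horizon

We assign roles to the intervals and flights of the given instance. Starting from interval 1, lay out the following.

- For each bank $i$ and each $p\in[n]$, a *block* $(i,p)$ of $w_i$ consecutive intervals, followed by $w_i$ separating intervals.
- A set $S$ of *core* intervals. It is the disjoint union of sets $U_j$ and $V_{ij}$, for $j\in J$ and $i\in[B]$, each of size $n$.
- A set of $\sum_i(|\Phi_i|-k)$ *spare* intervals.

Assumptions 2 and 3 give $|\Phi_i|\le L^2$. The layout therefore has at most $\Lambda n<T$ intervals, and its total capacity is at most $L\Lambda n<F$.

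The non-bank flights receive three roles.

- Each block $(i,p)$ has $|\Phi_i|$ *residents*, of which $k$ are indexed by $J$.
- There are $|S|-kB$ *core flights*.
- Every other flight is *pinned* to one interval.

Choose the pinned flights to leave total capacity $|\Phi_i|$ in each block of bank $i$, zero in each separating interval, and one in each core or spare interval. This remaining capacity equals the number of unpinned flights, including the bank flights, so there are enough flights for all roles. Pin any flights left over to the earliest capacity after the layout.

An *arrangement* $\pi$ places the core flights and $kB$ *tokens* $(i,j)\in[B]\times J$ in the core, one to an interval. For $x\in[n]^B$, define a schedule $X(x,\pi)$ as follows. Bank $i$ lands in block $(i,x_i)$. Resident $j$ of that block takes the place of token $(i,j)$, and its unindexed residents go to spare intervals. Core flights follow $\pi$, all other residents stay in their blocks, and pinned flights use their own intervals. Remaining choices are made by any fixed rule.

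### 3.2 Colors and labels

We use $m+2$ colors: the ring indices, white and black. The *successor* of ring color $j$ is $j+1$, and the successor of white is black. Black has no successor. Put $\alpha_j=j$ for a ring index and $\alpha_j=\text{white}$ for a guard index.

A *label* is either the empty set or a set consisting of one ring index and $B$ guard indices. Let $\mathcal Y$ be the set of labels.

A *test* $\theta$ gives a label to every block and a color to every core interval and core flight, subject to two balance conditions.

- In each ring color, the core intervals outnumber the core flights by $B$.
- In black, the core intervals outnumber the core flights by $2B-1$.

Resident $j$ of a block has color $\alpha_j$ if $j$ is outside the block's label. Otherwise its color is the successor of $\alpha_j$.

The following assignments are *legal* for $\theta$:

- a pinned flight to its own interval;
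- a flight of bank $i$ to any block $(i,p)$;
- a resident to its own block;
- an unindexed resident to a spare interval;
- a core flight or indexed resident to a core interval of the same color or the successor color.

Choose one lead flight in each bank. For a schedule $X$, let $\operatorname{ill}(X)$ count the illegal assignments. Let $s(X)$ count the lead flights that land in blocks with nonempty labels. Let $\varphi_j(X)$ count the flights of ring color $j$ that land in intervals of color $j+1$, and put $\varphi=\sum_j\varphi_j$. All of these are linear in $X$. Define

$$\Delta_\theta(X)=\varphi(X)+(m-1)\bigl(B\operatorname{ill}(X)-s(X)\bigr). \tag{3.1}$$

**Lemma 1:** For every test $\theta$, the inequality $\Delta_\theta(X)\ge0$ is valid for $P$.

**Proof:** Let $X$ be a schedule. Since $s\le B$, we may assume that every assignment is legal. The separating intervals then force each bank into a single block, where it uses all the remaining capacity. The $k$ indexed residents of that block must land in the core. These $kB$ residents and the core flights fill the core exactly.

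Among these residents, $Bs$ are black. Black flights can use only black intervals, so balance gives $Bs\le2B-1$. Thus $s\le1$, and the case $s=0$ is immediate.

Suppose that $s=1$, and let $j_0$ be the ring index in the nonempty label. For each ring color $j$, the number of flights of that color in the core minus the number of intervals of that color equals $\varphi_j-\varphi_{j-1}$. By balance, this difference is $-1$ at $j_0$, is $+1$ at $j_0+1$, and is zero elsewhere. Hence $\varphi_j=\varphi_{j_0}+1$ for all $j\ne j_0$, and $\varphi\ge m-1$. •

## 4. Polyhedral Results

Let $\mathcal X$ be a set of schedules and $\mathcal T$ a set of tests. We call $\mathcal X\times\mathcal T$ a *positive rectangle* if $\Delta_\theta(X)>0$ for all $X\in\mathcal X$ and $\theta\in\mathcal T$. The next lemma is the standard argument of [19].

**Lemma 2:** If $P$ has an exact formulation of size $N$, then $N+1$ positive rectangles cover all pairs $(X,\theta)$ with $\Delta_\theta(X)>0$.

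**Proof:** Lift each schedule $X$ to a point of the formulation. Let $g_1(X),\dots,g_N(X)$ be the slacks at that point, and put $g_0=1$. Lemma 1 and Farkas' lemma give

$$\Delta_\theta(X)=\sum_{l=0}^N\mu_l(\theta)g_l(X),\qquad \mu_l(\theta)\ge0. \tag{4.1}$$

Take the rectangles $\{g_l>0\}\times\{\mu_l>0\}$. •

We also need a consequence of the representative families of Bollobás [3] and Monien [13].

**Lemma 3:** Let $\mathcal F$ be a finite family of sets of size at most $d$, and let $r\ge1$. There is a set $W$ of at most $(dr)^d$ elements with the following property. For each $E\in\mathcal F$, there are $E_1,\dots,E_r\in\mathcal F$, not necessarily distinct and all contained in $W$, such that the sets $E_a\setminus E$ are pairwise disjoint.

**Proof:** See Appendix A. •

We will construct a random pair with positive slack that no positive rectangle is likely to contain. The schedule is obtained from a tight one by rotating $m$ flights around the ring. Informally, a rectangle must identify two intervals to detect the rotation. It must identify $B$ further objects to exclude a nonempty label that would make the rotation necessary. Each identification costs a factor of $n$.

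### 4.1 A random schedule and test

A *configuration* $\omega=(x,\pi,u)$ consists of

- a vector $x\in[n]^B$;
- an arrangement $\pi$ that puts each token $(i,j)$ in some interval $v_{ij}\in V_{ij}$;
- an interval $u_j\in U_j$ for each $j\in J$.

Let $\pi^u$ be obtained from $\pi$ by moving the occupant of $u_j$ to $u_{j+1}$, simultaneously for all ring indices $j$. Put $X(\omega)=X(x,\pi^u)$.

Draw $\omega$ uniformly, so that $\pi$, the $x_i$ and the $u_j$ are independent. Given $\omega$, draw $\theta$ as follows.

1. Give $v_{ij}$ color $\alpha_j$. Give $u_j$ color $j$ for a ring index and black for a guard index. Give each block $(i,x_i)$ the empty label.
2. Color all other core intervals, and label all other blocks, independently and uniformly.
3. Give each core flight the color of its interval under $\pi$, except that the occupant of $u_j$ is white for each guard index $j$.

The intervals $v_{ij}$ supply the excess of $B$ in each ring color. The guard intervals $u_j$ supply the excess of $2B-1$ in black. Thus $\theta$ is a test. Both $X(x,\pi)$ and $X(\omega)$ use only legal assignments and have $s=0$, and

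$$\Delta_\theta(X(x,\pi))=0,\qquad \Delta_\theta(X(\omega))=m. \tag{4.2}$$

### 4.2 A change of coordinates

Fix a set $K$ of two ring indices and a bank $i$. Let $\rho=\rho_{K,i}$ be the arrangement obtained from $\pi$ by exchanging the occupants of $u_j$ and $v_{ij}$ for every $j\in J\setminus K$. Put

$$e_j=v_{ij}\ \ (j\notin K),\qquad e_j=u_j\ \ (j\in K).$$

The map $\omega\mapsto(\rho,x,e)$ is a bijection onto a product set. In that set, $\rho$ is any arrangement with token $(i,j)$ in $U_j$ for $j\notin K$ and every other token in its own set $V_{i'j}$. The vector $x$ is arbitrary. Each $e_j$ ranges over $V_{ij}$ for $j\notin K$ and over $U_j$ for $j\in K$.

To invert the map, for each $j\notin K$ let $u_j$ be the position of token $(i,j)$ under $\rho$, and exchange that token with the occupant of $e_j$. Three facts follow from the construction.

**(F1)** The variables $\rho$, $x_1,\dots,x_B$ and $e_j$ ($j\in J$) are independent and uniform. The arrangement $\pi$ is determined by $\rho$ and $(e_j)_{j\notin K}$.

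**(F2)** The arrangement $\rho$ is determined by $\pi$ and $(u_j)_{j\notin K}$. For every $j$, the occupant of $u_j$ under $\pi$ is the occupant of $e_j$ under $\rho$.

**(F3)** In the test drawn from $\omega$, each $e_j$ has color $\alpha_j$, and every core flight has the color of its interval under $\rho$.

For (F3), note that the occupant of $u_j$ under $\pi$ has color $\alpha_j$, for ring and guard indices alike.

### 4.3 The probability of a rectangle

Fix a positive rectangle $\mathcal X\times\mathcal T$. Put

$$d=k+B,\qquad h_r=(dr)^d,\qquad \delta=(m+2)^{-k}|\mathcal Y|^{-B}.$$

For each $r\ge1$, use Lemma 3 to fix the following sets, each of size at most $h_r$.

- For every $(x,\pi)$, the set $W_r(x,\pi)$ comes from the family of tuples $u'\in U_1\times\dots\times U_m$ with $X(x,\pi^{u'})\in\mathcal X$.
- For every $(K,i,\rho)$, the set $W_r(K,i,\rho)$ comes from the family of pairs $(x',e')$ for which the configuration with coordinates $(\rho,x',e')$ has its schedule in $\mathcal X$.

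Here we regard $u'$ as a set of $m$ intervals, and $(x',e')$ as a set of $B$ blocks and $k$ intervals. Different coordinates range over disjoint sets, so no information is lost.

Call $\omega$ *$r$-listed* if there is a set $K$ of two ring indices such that $u_j\in W_r(x,\pi)$ for both $j\in K$, and at least one of the following holds.

**(a)** For every bank $i$, the block $(i,x_i)$ belongs to $W_r(K,i,\rho_{K,i})$.

**(b)** For some bank $i$, at least $B$ of the intervals $v_{ij}$ with $j\notin K$ belong to $W_r(K,i,\rho_{K,i})$.

**Lemma 4:** The probability that $\omega$ is $r$-listed is at most $m^2(1+B2^k)(h_r/n)^{B+2}$.

**Proof:** Fix $K$. For (a), first reveal $\pi$ and $(u_j)_{j\notin K}$. By (F2), this determines every $\rho_{K,i}$. Next reveal $x$. Condition (a) holds with probability at most $(h_r/n)^B$. The set $W_r(x,\pi)$ is now determined, and the two intervals $u_j$ with $j\in K$ are still independent and uniform. They both lie in that set with probability at most $(h_r/n)^2$.

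For (b), fix $i$ and first reveal $\rho_{K,i}$. Next reveal $x$ and $(e_j)_{j\notin K}$. By (F1), condition (b) holds for this $i$ with probability at most $2^k(h_r/n)^B$. Again by (F1), the set $W_r(x,\pi)$ is now determined while $u_j=e_j$, for $j\in K$, remain independent and uniform. This gives another factor $(h_r/n)^2$.

Summing over $i$ and $K$ proves the lemma. •

**Lemma 5:** If $X(\omega)\in\mathcal X$ and $\omega$ is not $r$-listed, then $\Pr(\theta\in\mathcal T\mid\omega)\le(1-\delta)^r$.

**Proof:** Condition on $\omega$. We find $r$ independent events, each of probability at least $\delta$, each of which makes $\Delta_\theta$ vanish at some member of $\mathcal X$. If any of them occurs, then $\theta\notin\mathcal T$.

*Case 1: at most one of $u_1,\dots,u_m$ lies in $W_r(x,\pi)$.*

Apply Lemma 3 with $E=\{u_1,\dots,u_m\}$. Each of the $r$ resulting tuples $u'$ lies in $W_r(x,\pi)$, so it shares at most one interval with $E$. Its other intervals have independent uniform colors. With probability at least $\delta$, all intervals of $u'$ therefore have the same color. These $r$ events are independent, because the tuples are disjoint outside $E$.

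When such an event occurs, rotating along $u'$ moves flights only between intervals of their own color. By (4.2), $\Delta_\theta$ then vanishes at $X(x,\pi^{u'})\in\mathcal X$.

*Case 2: there is a set $K$ of two ring indices with $u_j\in W_r(x,\pi)$ for both $j\in K$.*

Both (a) and (b) fail for $K$. Choose a bank $i$ at which (a) fails, and write $\rho=\rho_{K,i}$ and $W=W_r(K,i,\rho)$. Then $(i,x_i)\notin W$, and at most $B-1$ of the intervals $e_j$ with $j\notin K$ lie in $W$. Outside $K$ there are $B$ ring indices and $2B-1$ guard indices. We can therefore choose a nonempty label $D\subseteq J\setminus K$ such that $e_j\notin W$ for all $j\in D$.

Apply Lemma 3 with $E=(x,e)$. For each of the $r$ resulting pairs $(x',e')$, consider the event that

- block $(i,x'_i)$ has label $D$, and block $(i',x'_{i'})$ has the empty label for every $i'\ne i$;
- interval $e'_j$ has the successor color of $\alpha_j$ for $j\in D$, and color $\alpha_j$ for $j\notin D$.

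The pair $(x',e')$ lies in $W$, so $x'_i\ne x_i$ and $e'_j\ne e_j$ for $j\in D$. By step 1 and (F3), every entry shared with $(x,e)$ already has the required label or color. The other entries receive theirs in step 2. Each event thus has probability at least $\delta$, and the $r$ events are independent.

Suppose that the event occurs for $(x',e')$. Let $\omega'=(x',\pi',u')$ be the configuration with coordinates $(\rho,x',e')$, so that $X(\omega')\in\mathcal X$. Its assignments outside the core are legal, and $s=1$. We check the three kinds of unpinned flight in the core.

- *Residents.* For $j\notin K$, token $(i,j)$ is at $e'_j$, which has the color of resident $j$ under label $D$. Every other token $(i',j)$ is at $v_{i'j}$, and both the interval and the resident have color $\alpha_j$.
- *The occupant of $e'_j$ under $\rho$.* By (F3), this flight has the color of $e'_j$. By (F2), $\pi'$ places it at $u'_j$. If $j$ is a guard index, the flight is white or black and stays at the black interval $u'_j=u_j$. If $j$ is a ring index, it moves to $u'_{j+1}$. That interval is $u_{j+1}$ if $j+1\notin K$ and $e'_{j+1}$ otherwise, so it has color $j+1$. The flight has color $j+1$ if $j\in D$, and color $j$ otherwise.
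- *Other core flights.* These occupy their intervals under $\rho$, which have their own colors by (F3).

All assignments are legal. Since $D$ contains exactly one ring index, $\varphi=m-1$. Hence $\Delta_\theta(X(\omega'))=0$. •

**Theorem 2:** For all $B,L\ge1$ there are constants $c>0$ and $n_0$ such that every instance satisfying Assumptions 1–4 and $\min(F,T)\ge n_0$ has

$$\operatorname{xc}(P)\ge c\,\min(F,T)^{B+2}.$$

In particular, $\operatorname{xc}(P)=\Theta(T^{B+2})$ on these instances when $F=\Theta(T)$.

**Proof:** Fix a positive rectangle, and classify each $\omega$ with $X(\omega)\in\mathcal X$ by the least $r$ for which it is $r$-listed. By Lemma 5, such a configuration has $\Pr(\theta\in\mathcal T\mid\omega)\le(1-\delta)^{r-1}$. If there is no such $r$, this conditional probability is zero. By Lemma 4, the rectangle contains $(X(\omega),\theta)$ with probability at most $Cn^{-(B+2)}$, where

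$$C=m^2(1+B2^k)\sum_{r\ge1}(dr)^{d(B+2)}(1-\delta)^{r-1}.$$

The series converges, and $C$ depends only on $B$.

By (4.2), the random pair always has positive slack. Lemma 2 now gives $\operatorname{xc}(P)+1\ge n^{B+2}/C$. The definition of $n$ yields the lower bound, and Theorem 1 yields the upper bound. •

## 5. Branching, Delay Costs and the Value Gap

### 5.1 The branching technique

Branching on the markers of XGF produces at most $T^B$ integral subproblems, each of size $O(FT)$. We compare this with any decomposition chosen before the costs are known. Bounds on integer variables were previously derived from extension complexity by Hildebrand, Weismantel and Zenklusen [9].

**Corollary 1:** Fix $B$ and $L$, and suppose that Assumptions 1–4 hold and $F=\Theta(T)$.

(i) If $P$ is the convex hull of the projections of $\ell$ polyhedra, each with $O(T^2)$ inequalities, then $\ell=\Omega(T^B)$.

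(ii) Consider mixed binary programs with $O(T^2)$ inequalities whose feasible sets, projected onto $X$, have convex hull $P$. Every such program has at least $B\log_2T-O(1)$ binary variables, and there is one with $B\lceil\log_2T\rceil$.

**Proof:** By [2], the convex hull of polytopes $P_1,\dots,P_\ell$ has extension complexity at most $\ell+\sum_a\operatorname{xc}(P_a)$. Theorem 2 gives (i). Fixing the binary variables in all possible ways then gives the lower bound in (ii).

For the upper bound, use a logarithmic encoding as in Vielma and Nemhauser [18]. Keep the variables of XGF continuous, including its markers $Z^i_t\ge0$, which satisfy $\sum_tZ^i_t=1$. For each bank and each binary digit position, require the sum of $Z^i_t$ over those $t$ for which $t-1$ has digit one to be binary. This forces the markers to be integral, and leaves a transportation problem. •

### 5.2 Delay costs

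With unit flight weights and Assumption 1, the objective of [10] has coefficients $c^0_{ft}=(t-1)^\sigma$, where $\sigma>1$. The lower bound already applies to costs arbitrarily close to these.

**Corollary 2:** Under the hypotheses of Theorem 2, let $\eta>0$. Suppose that the LP value of a formulation equals the integer optimum for all costs with $|c_{ft}-c^0_{ft}|\le\eta c^0_{ft}$. Then its size obeys the lower bound of Theorem 2.

**Proof:** Every $X(x,\pi)$ fills the earliest $F$ landing slots, so it minimizes $c^0$. Let $\theta$ be a test that can be drawn in Section 4.1. Using (1.1), write $\Delta_\theta(X)$ on $P$ as a constant plus $\sum q_{ft}X_{ft}$, with all $q_{f1}=0$. For small $\lambda>0$, the cost vector $c^0+\lambda q$ lies in the stated range.

By Lemma 1 and (4.2), the cost of each $X(x,\pi)$ exceeds the optimum by exactly $\lambda\Delta_\theta(X(x,\pi))$. Farkas' lemma therefore gives (4.1) for these schedules and tests. They are the only ones needed in the proof of Theorem 2. •

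### 5.3 The value gap

The value gap is the percentage by which the LP value falls short of the integer optimum. If wide banks and arbitrary nonnegative costs are allowed, then even keeping this gap away from 100% can require order $T^B$ inequalities.

**Theorem 3:** Fix $B\ge3$ and $0<\varepsilon<1$. There is $c>0$ for which the following holds. For every $n\ge2$ there is an instance satisfying Assumptions 1 and 2, with $T=4B^2n+1$, $F=O(T)$, capacity two before interval $T$, and $B$ disjoint banks of size and width $2Bn$. Every formulation of this instance of size less than $cT^B-1$ has LP value below $\varepsilon$ for some 0/1 cost vector whose integer optimum is at least one.

**Proof:** See Appendix B. •

## 6. Closing Remarks

Under Assumptions 1–4, with $B$ and $L$ fixed and $F=\Theta(T)$, we have determined the size of the smallest exact formulation of GHB up to a constant factor. In that setting, no choice of variables improves on enumerating the bank windows by more than a constant.

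The results are asymptotic and their constants are very small. They concern formulations and decompositions that serve many cost vectors, so they are consistent with the small search trees that Hoffman and Ball observed for individual objectives.

Three questions remain. The first is whether the exponent $B+2$ persists when the bank size is independent of $B$. The second is whether smaller formulations suffice for costs exactly of the form $C_f(t-a_f)^\sigma$ used in [10], since Corollary 2 needs small perturbations of that form. The third is the exponent needed for a bounded ratio of integer to LP value with wide banks, which for $B\ge3$ lies between $B$ and $B+2$.

## Appendix A

**Proof of Lemma 3:** We use Bollobás' theorem [3]: if $|A_a|\le d$ and $|Z_a|\le z$ for all $a$, and $A_a\cap Z_{a'}=\emptyset$ exactly when $a=a'$, then there are at most $\binom{d+z}{d}$ pairs $(A_a,Z_a)$.

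Put $z=d(r-1)$. Choose a minimal subfamily $\mathcal F'\subseteq\mathcal F$ such that every set of size at most $z$ that is disjoint from some member of $\mathcal F$ is disjoint from some member of $\mathcal F'$. By minimality, each $A\in\mathcal F'$ has a set $Z_A$ of size at most $z$ that misses $A$ and meets every other member of $\mathcal F'$. Hence $|\mathcal F'|\le\binom{dr}{d}$. The union $W$ of $\mathcal F'$ has at most $d\binom{dr}{d}\le(dr)^d$ elements.

Given $E$, choose $E_1,\dots,E_r$ in turn. The set $(E_1\cup\dots\cup E_{a-1})\setminus E$ has size at most $z$ and misses $E$. It therefore misses some member of $\mathcal F'$, which we take as $E_a$. •

## Appendix B

**Proof of Theorem 3:** We embed the comparison of cliques and colorings from [1] and [15]. We analyze it with a signed density, following the approach of Lee, Raghavendra and Steurer [12].

*Step 1: the instance.* Pin one flight to each interval $t<T$, leaving one free slot there. Give each bank its own zone of $4Bn$ consecutive intervals. Divide the zone into $2B$ *lanes*, where *place* $p\in[2n]$ of lane $l$ is interval number $2B(p-1)+l$ of the zone.

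For every ordered pair $(i,i')$ of banks, designate one *sending* lane in zone $i$ and one *receiving* lane in zone $i'$, using each lane once. For $i=i'$, use the first and last lanes, respectively. Each sending lane has $n$ flights of its own, and each receiving lane has $n-1$. The legal assignments are now as follows.

- A pinned flight uses its own interval.
- A bank flight uses its zone, excluding the first $2B$ intervals.
- Flight $p$ of a receiving lane uses place $p$ or $n+p+1$ of that lane.
- Flight $p$ of a sending lane uses place $p+1$ or $n+p$ of that lane, or a place $p'\le n$ of the paired receiving lane. For $i=i'$, we require $p'=p$.

In a schedule with only legal assignments, each bank fills its whole window. In lane $l$ it occupies places $x(l)+1,\dots,x(l)+n$, where $n\ge x(1)\ge\dots\ge x(2B)\ge1$.

In a sending lane with value $x$, both home places of flight $x$ are occupied, so that flight must leave. In a receiving lane with value $x'$, each flight $p<x'$ is forced to place $p$, so only place $x'$ can take a visitor. Thus sending flight $x$ lands at receiving place $x'$. For the pair $(i,i)$, this forces all lanes of zone $i$ to have a common value $x_i$.

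Conversely, every $x\in[n]^B$ arises from a schedule $X(x)$ with only legal assignments. In zone $i$, sending flights $p<x_i$ use place $p+1$, and those with $p>x_i$ use $n+p$. Receiving flights $p<x_i$ use place $p$, and the others use $n+p+1$.

*Step 2: the costs.* Let $y$ color the set $[B]\times[n]$ with $B-1$ colors. Charge one for each illegal assignment. For $i<i'$, also charge one when sending flight $p$ of the pair $(i,i')$ uses receiving place $p'$ and $y(i,p)=y(i',p')$. All other costs are zero.

Write $y[x]=(y(i,x_i))_{i\in[B]}$. For $z\in[B-1]^B$, let $M(z)$ count the pairs $i<i'$ with $z_i=z_{i'}$. Then $X(x)$ costs $M(y[x])$. By Step 1 and the pigeonhole principle, every schedule costs at least one.

Suppose that a formulation of size $N$ has LP value at least $\varepsilon$ for every $y$. As in Lemma 2,

$$M(y[x])-\varepsilon=\sum_{l=0}^N\mu_l(y)g_l(x),\qquad \mu_l,g_l\ge0. \tag{B.1}$$

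*Step 3: a signed density.* Let $z$ be uniform on $[B-1]^B$. For $I\subsetneq[B]$, let $p_I(z)$ be the indicator that the coordinates in $I$ are distinct, scaled to have mean one. For proper subsets $I$ and $H$ we have $\mathbb E(p_I\mid z_H)=p_{I\cap H}$. Put

$$\psi_0=\sum_{I\subsetneq[B]}(-1)^{B-1-|I|}p_I .$$

Pairing sets that differ in one fixed element outside $H$ shows that $\mathbb E(\psi_0\mid z_H)=p_H$ for every proper $H$. Since $B\ge3$, this applies to pairs, and so $\mathbb E(\psi_0M)=0$.

Let $\gamma=\varepsilon/B$, $\psi=(1-\gamma)\psi_0+\gamma$ and $\Psi=\max|\psi|$. Using $\mathbb E\psi=1$ and $\mathbb EM=B/2$, we obtain

$$\mathbb E(\psi\mid z_H)\ge\gamma\ \text{ for all } H\subsetneq[B],\qquad \mathbb E\bigl(\psi\,(M-\varepsilon)\bigr)=-\varepsilon/2. \tag{B.2}$$

*Step 4: rectangles.* Let $\mathcal X\subseteq[n]^B$, and regard each $x$ as the set $\{(i,x_i):i\in[B]\}$. A *sunflower* is a family whose pairwise intersections all equal one kernel; a single set is given the empty kernel. By Erdős and Rado [6], any family of more than $B!\,r^B$ sets of size $B$ contains a sunflower with $r+1$ members. Partition $\mathcal X$ by repeatedly removing a largest sunflower. At most $B!\,r^B$ of the parts have exactly $r$ members.

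Let $y$ be uniform. In a part with $r$ members, condition on the colors of the kernel, which has fewer than $B$ elements. The $r$ values $\psi(y[x])$ are then independent, and by (B.2) each has mean at least $\gamma$. By Hoeffding's inequality, their sum is negative with probability at most $\exp(-r\gamma^2/(2\Psi^2))$. Hence, for every set $\mathcal T$ of colorings,

$$\mathbb E_y\Bigl(\mathbf 1_{\mathcal T}(y)\sum_{x\in\mathcal X}\psi(y[x])\Bigr)\ge-C',\qquad C'=B!\,\Psi\sum_{r\ge1}r^{B+1}e^{-r\gamma^2/(2\Psi^2)}<\infty. \tag{B.3}$$

Each term of (B.1) is at most $B^2$ for all $x$ and $y$, so we may rescale its factors to satisfy $g_l\le1$ and $\mu_l\le B^2$. Integrating over level sets expresses the term as $B^2$ times an average of rectangle indicators. Multiply (B.1) by $\psi(y[x])$ and average over $x$ and $y$. By (B.2) and (B.3),

$$-\varepsilon/2\ge-(N+1)B^2C'n^{-B}.$$

Thus $N+1\ge\varepsilon n^B/(2B^2C')$, and $C'$ depends only on $B$ and $\varepsilon$. •
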